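\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\seeapp}{\noindent\textbf{Proof:} See Appendix \ref{app}.\medskip}

\begin{document}

\title{Moran's $I$ Lasso without Sparsity: Consistency on Bipartite Graphs and the Loss of the Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Moran's $I$ Lasso (Mi-Lasso) and its two-stage version (Mi-2SL) control for spatial correlation by selecting eigenvectors of a weights matrix. Their theory assumes that few eigenvectors matter. We ask what they estimate under the spatial autoregressions that motivate them, and find that Mi-Lasso becomes a median regression in the eigenbasis. With spatially independent regressors, it is consistent across first-order spatial Durbin models if and only if the limiting spectrum is symmetric, as it is on bipartite graphs. In general its leading bias term is proportional to the density of triangles. With Gaussian data it is root-$n$ normal, although it selects all but order $\sqrt n$ eigenvectors. Conventional standard errors are too small by a factor of order $n^{1/4}$, and we provide valid ones. When both stages are spatially correlated, Mi-2SL leaves only a Poisson number of eigenvectors unselected. It is undefined with positive limiting probability, and otherwise has the same limit as a regression that ignores the instrument. For models with odd lags, pairing eigenvectors with opposite eigenvalues gives root-$n$ consistent estimators that allow for triangles and for endogeneity.
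\end{abstract}

\section{Introduction}

Applied researchers often want the coefficient on a regressor in a spatial model and have no interest in the spatial process itself. Eigenvector Spatial Filtering (ESF) is designed for them \citep{g03,tg07}. It adds selected eigenvectors of the spatial weights matrix (SWM) to the regression, so that no lag structure has to be specified. \citet{seya} select the eigenvectors by Lasso, and \citet{bct25} set the Lasso penalty to the inverse square of the standardised Moran's $I$. \citet{bct24}, henceforth BCT, apply this Mi-Lasso to both stages of an instrumental variables (IV) model. Their Mi-2SL estimator is two-stage least squares (2SLS) with all the selected eigenvectors as controls.

The theory for these procedures assumes that the spatial terms are close to a sparse combination of eigenvectors. The motivating examples and the simulations, however, are spatial autoregressions, whose spatial terms load on every eigenvector with a non-zero eigenvalue. In BCT's simulations the Lasso selects as many as 384 of 500 eigenvectors. The bias nonetheless almost disappears in some designs, while in others it grows with the sample size. This paper asks what the procedures estimate when the autoregression is the true model.

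Several existing results bear on the question. \citet{plz} report that filtering reduces bias in spatial lag models. \citet{guan} and \citet{huang} study spatial confounding in spectral coordinates, and the latter includes filters that remove a prescribed set of eigenvectors. Closest to our starting point is \citet{gannaz}, who shows that an $\ell_1$ penalty on an orthonormal basis turns least squares into Huber regression \citep[see also][]{so}. Her asymptotic theory uses sparse coefficients and a growing threshold. \citet{jn} show that selecting indicator variables by the size of the residual calls for a variance correction. Our proofs use the convexity method of \citet{pollard} and \citet{hp}. We know of no earlier derivation of the limit of a Lasso-selected filter under a spatial autoregression.

Our first contribution is to show that Mi-Lasso can be consistent with no sparsity at all. The Moran penalty vanishes, so the estimator depends on the spectral residuals only through their signs. The spatial multiplier rescales each residual by a positive number and leaves its sign unchanged. With odd lags, what remains of the spillover is an odd function of the eigenvalue, and it cancels when the spectrum is symmetric. On a rook lattice, for example, Mi-Lasso recovers the slope of a spatial lag model, whereas Ordinary Least Squares (OLS) and every Lasso with a non-vanishing limiting threshold fail to do so.

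Our second contribution is to show that the same vanishing penalty defeats Mi-2SL. The first-stage fit approaches the endogenous regressor, much as it does with too many instruments \citep{bekker}. The final 2SLS step uses only valid excluded instruments, but it cannot undo the damage, because it is run on the few spectral coordinates that already agree with the uninstrumented fit. The resulting bias stays away from zero however small the fixed spatial parameters are. We then use the spectral symmetry directly to construct consistent alternatives. None of this contradicts theorems that assume sparsity and correct selection, but it shows that their conclusions do not extend to autoregressions.

Section \ref{sec:model} sets out the model and the estimators, and Section \ref{sec:theory} states the results. Section \ref{sec:evid} compares them with BCT's numerical evidence, and Section \ref{sec:conc} concludes.

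\section{Structural model and estimation procedure}\label{sec:model}

\subsection{Underlying model}

Let $X$ contain $k\ge0$ exogenous regressors, let $Z$ contain $q\ge1$ instruments, and let $x$ be an endogenous regressor. With $G=[X,x]$, $H=[X,Z]$ and an $n\times n$ SWM $W$, the model is
\begin{align}
y&=\rho(W)y+G\beta+\textstyle\sum_{i\ge1}W^iG\psi_i+\varepsilon,\label{eq:y}\\
x&=\zeta(W)x+H\alpha+\textstyle\sum_{i\ge1}W^iH\omega_i+v.\label{eq:x}
\end{align}
The sums are finite, and $\rho$ and $\zeta$ are polynomials without constant term. We write $\psi(\lambda)=\sum_i\psi_i\lambda^i$ and $\omega(\lambda)=\sum_i\omega_i\lambda^i$, and denote the coefficient on $x$ by $\beta_2$. All variables are centred and there is no intercept.

On its own, \eqref{eq:x} is a spatial Durbin model with exogenous regressors. Results on the first stage are therefore results on the single-equation Mi-Lasso. We say that \eqref{eq:x} has \emph{odd lags} if $\zeta$ and $\omega$ are odd functions, and that it is \emph{first-order} if $\zeta(\lambda)=\zeta_1\lambda$ and $\omega(\lambda)=\omega_1\lambda$.

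\subsection{The estimators}

Let $E=[e_1,\dots,e_n]$ be an orthonormal eigenbasis of $W$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For an OLS regression with residual $r$ and residual-maker $M$ of rank $d$, BCT standardise Moran's $I$ as
\[
z=\left(\frac{r'Wr}{r'r}-\frac{\tr MWM}{d}\right)\left(\frac{2d\tr[(MWM)^2]-2(\tr MWM)^2}{d^2(d-2)}\right)^{-1/2}.
\]
Their Algorithm 1 can be written in three steps.
\begin{enumerate}
\item (Mi-Lasso.) Compute $z_x$ from the regression of $x$ on $H$ and set $\tau_x=\nu_n/z_x^2$. Minimise $\frac12\|x-Ha-E\gamma\|^2+\tau_x\|\gamma\|_1$. Let $\hat\alpha$ be the coefficient on $H$, let $J_x$ index the \emph{unselected} eigenvectors, and let $\hat x$ be the Lasso or post-Lasso fitted value.
\item Repeat with $y$ and $\hat G=[X,\hat x]$ in place of $x$ and $H$. This gives $z_y$, $\tau_y$, $\hat\beta$ and $J_y$.
\item Estimate $\beta$ by 2SLS with instruments $H$, controlling for every eigenvector outside $J=J_x\cap J_y$. Call the result $\hat\beta_{2SL}$.
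\end{enumerate}
The objective printed by BCT corresponds to $\nu_n=1/2$. The usual software convention divides the squared loss by $2n$ and scales columns to length $\sqrt n$, which gives $\nu_n=\sqrt n$. We allow both unless stated otherwise. Any measurable choice of minimiser may be used.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

\begin{assump}[Regularity]\label{a1}\
\begin{enumerate}
\item $W$ and $E$ are non-random. $W$ is symmetric and non-negative, with zero diagonal and eigenvalues in $[-1,1]$. The measure $\mu_n=n^{-1}\sum_j\delta_{\lambda_j}$ converges weakly to a measure $\mu$ whose moments $m_i$ satisfy $m_2>0$.
\item The parameters are fixed, and $\rho<1$ and $\zeta<1$ on $[-1,1]$.
\item The rows of $[H,v,\varepsilon]$ are i.i.d.\ from a fixed law with mean zero and non-singular covariance $\Sigma_0$. The entries of $H$ are uncorrelated with those of $v$ and $\varepsilon$.
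\item Either this law is Gaussian, or $n^{-1}\sum_j\|e_j\|_\infty\to0$.
\end{enumerate}
\end{assump}

We write $\Sigma$ for the covariance of a row of $H$ and $\sigma^2$ for the variance of an entry of $v$. The moment $m_i=\lim n^{-1}\tr W^i$ is the weight per unit of closed walks of length $i$. Thus $m_1=0$, and $m_3$ measures triangles. The measure $\mu$ is symmetric exactly when all its odd moments vanish. This holds for bipartite graphs, where $\mu_n$ itself is symmetric, and for locally tree-like graphs of bounded degree.

From now on the subscript $j$ refers to spectral coordinates: $h_j=H'e_j$, $g_j=G'e_j$, $x_j=x'e_j$, and so on. For an index set $S$, the matrix $H_S$ has rows $h_j'$, $j\in S$, and $G_S$ is defined likewise. At $\lambda=\lambda_j$ these coordinates satisfy
\begin{equation}\label{eq:spec}
(1-\zeta(\lambda))x=h'(\alpha+\omega(\lambda))+v,\qquad (1-\rho(\lambda))y=g'(\beta+\psi(\lambda))+\varepsilon,
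\end{equation}
where $h=(h_X',h_Z')'$ and $g=(h_X',x)'$. Let $P_\lambda$ be the law of the solution $(h,x,y)$ of \eqref{eq:spec} when $(h,v,\varepsilon)\sim\mathcal N(0,\Sigma_0)$. Let $s_x(\lambda,a)$ and $s_y(\lambda,b)$ be the standard deviations of $x-h'a$ and $y-g'b$ under $P_\lambda$.

The OLS limits $\alpha^{LS}$ and $\beta^{LS}$ minimise the average variances $\int s_x^2\,d\mu$ and $\int s_y^2\,d\mu$. Our limits minimise the average standard deviations:
\begin{equation}\label{eq:star}
\alpha^*=\arg\min_a\int s_x(\lambda,a)\,d\mu,\qquad \beta^*=\arg\min_b\int s_y(\lambda,b)\,d\mu .
\end{equation}
Define $\alpha_n^*$ and $\beta_n^*$ in the same way with $\mu_n$ in place of $\mu$. The population Moran coefficients are
\[
I_x=\frac{\int\lambda s_x^2(\lambda,\alpha^{LS})\,d\mu}{\int s_x^2(\lambda,\alpha^{LS})\,d\mu},\qquad
I_y=\frac{\int\lambda s_y^2(\lambda,\beta^{LS})\,d\mu}{\int s_y^2(\lambda,\beta^{LS})\,d\mu}.
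\]

\begin{assump}[Detectable spatial correlation]\label{a2}
$I_x\ne0$ and $I_y\ne0$.
\end{assump}

This is the situation in which a Moran test would lead a researcher to use the procedure. Statements about Step 1 alone require only $I_x\neq0$. We put $c_x=2m_2/I_x^2$ and $c_y=2m_2/I_y^2$.

\subsection{Eigenvector selection}

Let $L_\tau(r)$ be Huber's loss, equal to $r^2/2$ for $|r|\le\tau$ and to $\tau|r|-\tau^2/2$ otherwise. Let $[r]_\tau$ denote $r$ clipped to $[-\tau,\tau]$. The following is the identity of \citet[Proposition 1]{gannaz} in our setting.

\begin{lem}\label{lem:huber}
The estimate $\hat\alpha$ minimises $\sum_jL_{\tau_x}(x_j-h_j'a)$. With $r_j=x_j-h_j'\hat\alpha$, the Lasso residual has coordinates $[r_j]_{\tau_x}$, and $J_x=\{j:|r_j|\le\tau_x\}$. The same holds for Step 2. Post-Lasso in Step 1 is OLS on the rows in $J_x$, and Step 3 is 2SLS on the rows in $J$.
\end{lem}

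\noindent\textbf{Proof:} For fixed $a$, the objective is $\sum_j\{\frac12(x_j-h_j'a-\gamma_j)^2+\tau_x|\gamma_j|\}$. Soft thresholding minimises each term and leaves Huber's loss. In spectral coordinates $e_j$ is the indicator of row $j$, so using it as an unpenalised control deletes that row.\hfill$\square$

\begin{lem}\label{lem:moran}
Under Assumptions \ref{a1} and \ref{a2}, $n/z_x^2\to_pc_x$ and $n/z_y^2\to_pc_y$.
\end{lem}
\seeapp

The thresholds are thus of order $n^{-1/2}$ when $\nu_n=\sqrt n$, and of order $n^{-1}$ when $\nu_n=1/2$. As $\tau\to0$, the loss $L_\tau(r)/\tau$ tends to $|r|$.

\subsection{Estimation consistency}

\begin{theorem}\label{th:lim}
Under Assumptions \ref{a1} and \ref{a2}, $\hat\alpha\to_p\alpha^*$ and $\hat\beta\to_p\beta^*$. These are also the probability limits of the least absolute deviations regressions of $x_j$ on $h_j$ and of $y_j$ on $g_j$.
\end{theorem}
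\seeapp

We first ask when $\alpha^*$ is the true coefficient. Put $\kappa(\lambda)=\zeta(\lambda)\alpha+\omega(\lambda)$, and write $\kappa(\lambda)=\kappa_1\lambda$ in a first-order model. Equation \eqref{eq:spec} gives
\begin{equation}\label{eq:key}
x-h'\alpha=\frac{h'\kappa(\lambda)+v}{1-\zeta(\lambda)} .
\end{equation}
The denominator affects least squares, but it does not affect the sign of the residual.

\begin{theorem}\label{th:bip}
Let Assumption \ref{a1} hold.
\begin{enumerate}
\item[(a)] $\alpha^*=\alpha$ if and only if
\begin{equation}\label{eq:crit}
\int\frac{\kappa(\lambda)}{\sqrt{\sigma^2+\kappa(\lambda)'\Sigma\kappa(\lambda)}}\,d\mu(\lambda)=0 .
\end{equation}
With odd lags of any order, $\alpha^*=\alpha$ if $\mu$ is symmetric, and $\alpha_n^*=\alpha$ if the graph is bipartite.
\item[(b)] Mi-Lasso is consistent in every first-order model with $\zeta_1\ne0$ if and only if $\mu$ is symmetric.
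\item[(c)] In a first-order model, as $\kappa_1\to0$ with $\zeta_1$, $\Sigma$ and $\sigma$ fixed,
\[
\alpha^*-\alpha=-\frac{m_3\,\kappa_1'\Sigma\kappa_1}{2\sigma^2}\,\kappa_1+O(|\kappa_1|^5),
\quad\text{whereas}\quad
\alpha^{LS}-\alpha=\zeta_1\kappa_1\int\frac{\lambda^2\,d\mu}{1-\zeta_1\lambda}.
\]
\item[(d)] Take a first-order model with $\mu$ symmetric, $\zeta_1\ne0$ and $\kappa_1\ne0$. If $\tau_x$ is replaced by any threshold that converges in probability to a constant $t\in(0,\infty]$, then $\hat\alpha$ is inconsistent.
\end{enumerate}
\end{theorem}
\seeapp

Part (d) shows that consistency is due to the vanishing penalty. A conventional threshold of order $\sqrt{\log n}$ reproduces the OLS limit. On a bipartite graph the cancellation also has an exact finite-sample form. Let $D$ be diagonal, with entries $1$ on one side of the graph and $-1$ on the other. Since $DWD=-W$, the eigenbasis can be chosen so that $D$ permutes it up to signs.

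\begin{prop}\label{pr:exact}
Take such a graph and eigenbasis, with eigenvalues in $[-1,1]$. Let \eqref{eq:x} have one regressor and odd lags, with $\zeta<1$ on $[-1,1]$. Suppose the $2n$ entries of $H$ and $v$ are independent, with densities symmetric about zero. Then any minimiser $\hat\alpha_0$ of $\sum_j|x_j-h_ja|$ satisfies $\p(\hat\alpha_0>\alpha)=\p(\hat\alpha_0<\alpha)=1/2$.
\end{prop}
\seeapp

The densities in Proposition \ref{pr:exact} may differ across units and need not have moments.

Theorem \ref{th:lim} has a very different meaning for the second stage, because $\beta^*$ is the limit of a regression that never uses $Z$. The next result shows that weak spatial dependence offers no protection.

\begin{cor}\label{cor:disc}
Let Assumption \ref{a1} hold with $\psi=0$, $\omega=0$, $\rho(\lambda)=\delta\rho_0\lambda$ and $\zeta(\lambda)=\delta\zeta_0\lambda$, where $\rho_0\zeta_0\ne0$. Assumption \ref{a2} holds for all small $\delta\neq0$. As $\delta\to0$, we have $\alpha^*\to\alpha$ and
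\[
\beta_2^*-\beta_2\to\cov(v,\varepsilon)/\sigma_{x\cdot X}^2,
\]
where $\sigma^2_{x\cdot X}$ is the residual variance from projecting $h'\alpha+v$ on $h_X$.
\end{cor}
\seeapp

This limit is the whole endogeneity bias of OLS. With relevant instruments, the asymptotic bias of ordinary 2SLS tends to zero with $\delta$.

\subsection{Asymptotic distribution}

Let $u=x-h'\alpha^*$ and $w=y-g'\beta^*$. Let $f_x(h,u)$ be the average over $\mu$ of the densities of $(h,u)$ under $P_\lambda$. Define the positive definite matrices
\[
A=2\int hh'f_x(h,0)\,dh,\qquad B=\int\var_\lambda(h\sgn u)\,d\mu .
\]
Let $\tilde\alpha$ be the post-Lasso estimate in Step 1, and let $\tilde V=\tilde\sigma^2(H_{J_x}'H_{J_x})^{-1}$ be its conventional OLS variance matrix. With $\hat\phi_j=h_j[r_j]_{\tau_x}$, we propose instead
\begin{equation}\label{eq:V}
\hat V=(H_{J_x}'H_{J_x})^{-1}\Big\{\frac12\sum_{j<n}(\hat\phi_{j+1}-\hat\phi_j)(\hat\phi_{j+1}-\hat\phi_j)'\Big\}(H_{J_x}'H_{J_x})^{-1}.
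\end{equation}
The outer factors come from a kernel estimate of the kind used by \citet{powell}, with the Lasso threshold as bandwidth. Differencing neighbouring scores removes their means, as in \citet{aiz}.

\begin{theorem}\label{th:clt}
Let Assumption \ref{a1} hold with Gaussian rows, and let $I_x\ne0$ and $\nu_n=\sqrt n$. Then:
\begin{enumerate}
\item[(a)] $|J_x|/\sqrt n\to_pc_x\sqrt{2/\pi}\int s_x(\lambda,\alpha^*)^{-1}d\mu$;
\item[(b)] $\sqrt n(\hat\alpha-\alpha_n^*)\to_d\mathcal N(0,A^{-1}BA^{-1})$ and $\sqrt n(\tilde\alpha-\hat\alpha)\to_p0$;
\item[(c)] $n^{3/2}\tilde V\to_p(c_x/3)A^{-1}$;
\item[(d)] $n\hat V\to_pA^{-1}BA^{-1}$.
\end{enumerate}
\end{theorem}
\seeapp

With odd lags on a bipartite graph, $\alpha_n^*=\alpha$, so \eqref{eq:V} gives valid intervals for the true coefficient. Intervals based on $\tilde V$ have length of order $n^{-3/4}$, and their coverage tends to zero.\footnote{Part (c) concerns the conventional formula. We make no claim about the post-selection inference procedure in \citet{bct25}.} Parts (b) and (c) also affect the diagnosis of weak instruments. If $Z$ is independent of $(X,x)$, the $Z$ block of $\alpha_n^*$ is zero, yet the conventional partial $F$-statistic after Step 1 diverges at rate $\sqrt n$.

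We can now describe the final Mi-2SL estimate. Let $C_\lambda$ be the covariance matrix of $(u,w)$ under $P_\lambda$.

\begin{theorem}\label{th:pois}
Let Assumptions \ref{a1} and \ref{a2} hold with Gaussian rows, and use either choice of $\hat x$.
\begin{enumerate}
\item[(a)] If $\nu_n=\sqrt n$, then $|J|$ converges in distribution to a Poisson variable with mean
\[
\Lambda=\frac{2c_xc_y}{\pi}\int(\det C_\lambda)^{-1/2}\,d\mu .
\]
Step 3 has a singular design on the event $|J|\le k$, which has positive limiting probability.
\item[(b)] If also the $Z$ block of $\alpha^*$ is non-zero, then, conditionally on $|J|\ge k+1$, Step 3 is well defined with probability tending to one and $\sqrt n(\hat\beta_{2SL}-\beta_n^*)$ converges in distribution. In particular, $\hat\beta_{2SL}\to_p\beta^*$ on this event.
\item[(c)] If $\nu_n=1/2$, then $\p(J=\emptyset)\to1$.
\end{enumerate}
\end{theorem}
\seeapp

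The effective sample size of Step 3 therefore stays bounded. The estimate still concentrates at rate $\sqrt n$, because the rows in $J$ were selected for lying very close to the Step 2 fit.

\subsection{Estimation from paired eigenvectors}

Only a part of the spectrum needs to be symmetric, provided the remainder is discarded.

\begin{assump}[Mirror pairs]\label{a3}
$\mathcal P$ is a non-random set of disjoint index pairs $\{j,j'\}$ with $\sum_{\mathcal P}|\lambda_j+\lambda_{j'}|=o(\sqrt n)$. The ratio $|\mathcal P|/n$ has a positive limit, and the empirical distribution of the paired eigenvalues converges to some $\mu_{\mathcal P}$.
\end{assump}

The assumption involves only $W$. Suppose that, for some $l_n=o(n^{-1/2})$ with $nl_n\to\infty$, every interval of length $l_n$ in a fixed neighbourhood of zero contains at least a constant times $nl_n$ eigenvalues. Pairing equal numbers from consecutive intervals and their reflections then satisfies Assumption \ref{a3}. This covers every ring lattice of fixed degree, however many triangles it has, since its eigenvalues are the values on a regular grid of a non-zero trigonometric polynomial with mean zero.

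For the IV problem, let $\tilde z_j$ be the residual from regressing one instrument on $h_{X,j}$ over the paired rows. Let $z^\perp$ be its population counterpart, and put $\vartheta(\lambda)=\E_\lambda[z^\perp x]$. Define
\[
\check\beta_2=\frac{2\sum_{\mathcal P}\tilde z_j\tilde z_{j'}y_jy_{j'}}{\sum_{\mathcal P}\tilde z_j\tilde z_{j'}(x_jy_{j'}+x_{j'}y_j)} .
\]
The formula comes from multiplying the structural equation in row $j$ by $y_{j'}$, multiplying that in row $j'$ by $y_j$, and adding. Odd lags of $y$ cancel in the sum.

\begin{theorem}\label{th:pair}
Let Assumptions \ref{a1} and \ref{a3} hold with Gaussian rows.
\begin{enumerate}
\item[(a)] Let \eqref{eq:x} have odd lags, and let $I_x\ne0$ and $\nu_n=\sqrt n$. Leave the unpaired eigenvectors unpenalised in Step 1, and compute \eqref{eq:V} from the paired rows. Then $\hat\alpha-\alpha=O_p(n^{-1/2})$ and $\hat V^{-1/2}(\hat\alpha-\alpha)\to_d\mathcal N(0,I)$.
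\item[(b)] Let $\rho$ be odd, and let \eqref{eq:y} contain no lag of $x$. The lags of $X$ and all first-stage lags are unrestricted. If
\[
\beta_2\int\frac{\vartheta(\lambda)\vartheta(-\lambda)}{1-\rho(\lambda)^2}\,d\mu_{\mathcal P}\ne0,
\]
then $\sqrt n(\check\beta_2-\beta_2)$ converges to a normal law with mean zero.
\end{enumerate}
\end{theorem}
\seeapp

The condition in (b) holds when $\beta_2\ne0$ and $\vartheta$ has no zero in $[-1,1]$. Neither estimator requires the number of lags to be known.

\section{Simulation and application evidence}\label{sec:evid}

We have not run new simulations. Table \ref{tab} collects two of BCT's designs. With $\nu_n=1/2$, a significant Moran statistic would give a threshold far below the error standard deviation, so their small first-stage counts suggest $\nu_n=\sqrt n$.

\begin{table}[ht]
\centering
\caption{Results taken or computed from BCT's simulation tables}\label{tab}
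\begin{tabular}{llrrr}
\hline
& & $n=100$ & $n=250$ & $n=500$\\
\hline
$\zeta_1=0.4$ & Selected in Step 1 & 2 & 5 & 9\\
& Selected in Step 2 & 43 & 168 & 380\\
& $|J_y|/\sqrt n$ & 5.7 & 5.2 & 5.4\\
\hline
$\zeta_1=0.8$ & Selected in Step 1 & 10 & 49 & 137\\
& Bias of Mi-2SL & 0.017 & 0.090 & 0.134\\
& Bias of ordinary IV & 0.049 & 0.071 & 0.066\\
\hline
\end{tabular}

\smallskip
{\footnotesize Note: first-order lags, $\rho(\lambda)=0.8\lambda$, Durbin coefficients 0.4, rewiring probability 0.4, Lasso fitted values.}
\end{table}

In the upper panel Step 1 is almost inactive, so Step 2 is close to a Mi-Lasso regression of $y$ on $H$. The number of unselected eigenvectors grows like $\sqrt n$, the order found in Theorem \ref{th:clt}(a). In the lower panel Step 1 selects a growing share of the eigenvectors, and the bias of Mi-2SL overtakes that of ordinary IV. This is the direction indicated by Theorem \ref{th:pois}, although these samples remain far from the limit.

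In BCT's migration application, the partial $F$-statistic for low-educated Mexican-born men rises from 11.94 to 55.84 after 13 of 95 eigenvectors are selected. Our asymptotic results cannot say how much of that rise is due to selection. They do show that such a rise is not, by itself, evidence of a stronger instrument.

\section{Conclusion}\label{sec:conc}

Under a spatial autoregression with detectable correlation, Mi-Lasso is asymptotically a median regression in the eigenbasis. Its consistency is governed by the odd cycles of the graph and the parity of the lags. Applied in both stages, the same mechanism removes the instrument from the limit. Mi-2SL therefore cannot be regarded as a harmless replacement for 2SLS, even when the spatial parameters are small.

The results have three limitations. The consistency of Mi-Lasso relies on spatially independent regressors, and \eqref{eq:crit} generally fails with even lags. The distribution theory, including the analysis of Step 3, is proved only for Gaussian data. Finally, the spatial parameters are held fixed as $n$ grows. Letting them shrink with $n$ would describe the transition between ordinary 2SLS and the limit found here.

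\appendix
\section{Additional lemmas and proofs of the main results}\label{app}

We use two facts from \citet[Lemmas 1 and 2 and the Basic Corollary]{hp}.
\begin{itemize}
\item[(C1)] If convex random functions converge pointwise in probability to a non-random function with a unique minimiser, their minimisers converge to it in probability.
\item[(C2)] Suppose a convex random function equals $C_n-S_n'\Delta+\frac12\Delta'A\Delta+o_p(1)$ for each $\Delta$, where $A$ is positive definite, $S_n=O_p(1)$, and $C_n$ is free of $\Delta$. Then its minimiser is $A^{-1}S_n+o_p(1)$.
\end{itemize}
The covariance of $P_\lambda$ is continuous in $\lambda$ and non-singular. Hence $s_x(\lambda,\cdot)$ is the square root of a strictly positive quadratic with positive definite Hessian. It is smooth and coercive, and its own Hessian is positive definite. The same holds for $s_y$. The minimisers in \eqref{eq:star} are therefore unique, with $\alpha_n^*\to\alpha^*$ and $\beta_n^*\to\beta^*$. We also have
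\begin{equation}\label{eq:grad}
\E_\lambda|x-h'a|=\sqrt{2/\pi}\,s_x(\lambda,a),\qquad \nabla_as_x=-\cov_\lambda(h,x-h'a)/s_x .
\end{equation}

\subsection{Probability limits}

\begin{lem}\label{lem:lln}
Let Assumption \ref{a1} hold. If $F$ is continuous and $|F(\lambda,h,x,y)|\le C(1+|h|^2+x^2+y^2)$, then $n^{-1}\sum_jF(\lambda_j,h_j,x_j,y_j)\to_p\int\E_\lambda F\,d\mu$.
\end{lem}

\begin{proof}
Let $\eta_j=(h_j,v_j,\varepsilon_j)$. By \eqref{eq:spec}, $(h_j,x_j,y_j)$ is a linear function of $\eta_j$ with coefficients continuous in $\lambda_j$. Draw indices $j,j'$ independently and uniformly. With probability tending to one they are distinct, so that $e_j$ and $e_{j'}$ are orthonormal.

In the Gaussian case $\eta_j$ and $\eta_{j'}$ are then independent $\mathcal N(0,\Sigma_0)$. In the other case $\|e_j\|_\infty+\|e_{j'}\|_\infty\to_p0$, and Lindeberg's theorem gives the same law in the limit, conditionally on the indices. Thus $(\lambda_j,\eta_j)$ and $(\lambda_{j'},\eta_{j'})$ converge jointly to independent draws from $\mu\otimes\mathcal N(0,\Sigma_0)$. For bounded $F$, the mean of the average therefore converges to the stated limit and its variance to zero.

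Finally, $\E|\eta_j|^2=\tr\Sigma_0$ equals the second moment of the limit law. So $|\eta_j|^2$, with $j$ random, is uniformly integrable, and truncation gives the general case.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moran}]
Since $I-M$ has bounded rank and $\|W\|\le1$, we have $\tr MWM=O(1)$ and $\tr[(MWM)^2]=nm_2+o(n)$. By Lemma \ref{lem:lln}, the first-stage OLS coefficient tends to $\alpha^{LS}$, and $r'Wr/r'r\to_pI_x$. Hence $z_x^2/n\to_pI_x^2/(2m_2)$, and $\tau_x\to_p0$.

By Lemma \ref{lem:huber}, the Lasso fit satisfies
\begin{equation}\label{eq:close}
\|x-\hat x\|^2\le n\tau_x^2 .
\end{equation}
So does the post-Lasso fit, whose residual sum of squares is no larger. Replacing $x$ by $\hat x$ thus changes the second-stage sample moments, with or without the weights $\lambda_j$, by $o_p(1)$. The first-stage argument now applies to $z_y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lim}]
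By Lemma \ref{lem:lln} and \eqref{eq:grad}, $n^{-1}\sum_j|y_j-g_j'b|\to_p\sqrt{2/\pi}\int s_y(\lambda,b)\,d\mu$. By \eqref{eq:close},
\[
\Big|\frac1{n\tau_y}\sum_jL_{\tau_y}(y_j-\hat g_j'b)-\frac1n\sum_j|y_j-g_j'b|\Big|\le\frac{\tau_y}2+|b_2|\tau_x\to_p0 .
\]
Apply (C1) to both criteria. The first stage is the same without the term $|b_2|\tau_x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bip}]
(a) By \eqref{eq:key} and \eqref{eq:grad},
\begin{equation}\label{eq:odd}
\nabla_as_x(\lambda,\alpha)=-\Sigma\kappa(\lambda)\{\sigma^2+\kappa(\lambda)'\Sigma\kappa(\lambda)\}^{-1/2}.
\end{equation}
So \eqref{eq:crit} is the first-order condition at $\alpha$. With odd lags, \eqref{eq:odd} is odd in $\lambda$, and it integrates to zero against any symmetric measure.

(b) Let $t(\lambda)=\lambda/(1-\zeta_1\lambda)$ and $\bar t=\int t\,d\mu$. Then $\alpha^{LS}=\alpha+\bar t\kappa_1$, and the numerator of $I_x$ is
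\[
\kappa_1'\Sigma\kappa_1\int\lambda(t-\bar t)^2d\mu+\sigma^2\int\lambda\{(1-\zeta_1\lambda)^{-2}-1\}\,d\mu ,
\]
where we used $m_1=0$. The second integrand has the strict sign of $\zeta_1$ for $\lambda\ne0$.

Suppose $\mu$ is symmetric. With $Q=(1-\zeta_1\lambda)^{-1}$ and $\bar Q=\int Q\,d\mu$, the first integral is
\[
\zeta_1^{-3}\Big(\int Q^2d\mu+\bar Q-2\bar Q^2\Big)=2\zeta_1^{-3}\var_\mu\{(1-\zeta_1^2\lambda^2)^{-1}\}.
\]
Here the left side uses $\int Q^{-1}d\mu=1$, and the equality follows by averaging over $\pm\lambda$. Thus $I_x\ne0$, and consistency follows from (a) and Theorem \ref{th:lim}.

Conversely, for any $\mu$ we have $I_x\ne0$ when $\kappa_1$ is small. Consistency and \eqref{eq:crit} then force $\int\lambda(1+s\lambda^2)^{-1/2}d\mu=0$ for all small $s>0$. The coefficient of $s^i$ in this function is $\binom{-1/2}{i}m_{2i+1}$. All odd moments therefore vanish, and $\mu$ is symmetric.

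(c) The OLS formula follows from $\bar t=\zeta_1\int\lambda^2(1-\zeta_1\lambda)^{-1}d\mu$. Write $\alpha^*=\alpha+\delta$ and $d(\lambda)=\kappa_1\lambda-(1-\zeta_1\lambda)\delta$. The first-order condition is
\[
\int d\,(1+d'\Sigma d/\sigma^2)^{-1/2}\,d\mu=0 .
\]
Its derivative in $\delta$ at $(\kappa_1,\delta)=(0,0)$ is $-I$, so the implicit function theorem gives $\delta=O(|\kappa_1|)$. Since $d(\lambda)$ has mean $-\delta$, expanding the square root gives
\[
\delta=-\frac1{2\sigma^2}\int d\,(d'\Sigma d)\,d\mu+O(|\kappa_1|^5).
\]
Hence $\delta=O(|\kappa_1|^3)$. Substituting $d=\kappa_1\lambda+O(|\kappa_1|^3)$ proves the claim.

(d) Put $L_\infty(r)=r^2/2$. The loss $L_\tau$ increases with $\tau$, so we can bracket the random threshold by constants and use Lemma \ref{lem:lln}. The criterion divided by $n$ converges to $\int\Psi(s_x(\lambda,a))\,d\mu$, where $\Psi(s)=\E L_t(s\xi)$ and $\xi\sim\mathcal N(0,1)$. The function $\Psi$ is convex, and Gaussian integration by parts gives $\Psi'(s)=s\,\p(|s\xi|\le t)>0$. So the limit has a unique minimiser, to which $\hat\alpha$ converges by (C1). Its gradient at $\alpha$ is
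\[
-\Sigma\kappa_1\int\lambda\,p_\lambda(1-\zeta_1\lambda)\,d\mu,\qquad
p_\lambda(s)=\frac1s\,\p\Big(|\xi|\le\frac{ts}{\sqrt{\sigma^2+\lambda^2\kappa_1'\Sigma\kappa_1}}\Big).
\]
Now $p_\lambda=p_{-\lambda}$ is strictly decreasing on $(0,\infty)$. The symmetrised integrand $\frac12\lambda\{p_\lambda(1-\zeta_1\lambda)-p_\lambda(1+\zeta_1\lambda)\}$ therefore has the strict sign of $\zeta_1$ for $\lambda\ne0$, and the gradient is non-zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:exact}]
By \eqref{eq:key}, the criterion is almost surely differentiable at $\alpha$, with derivative $-S$, where $S=\sum_jh_j\sgn(\kappa(\lambda_j)h_j+v_j)$. Since $H$ has a density, $S\neq0$ almost surely. By convexity, $\hat\alpha_0-\alpha$ has the sign of $S$.

The map $(H,v)\mapsto(DH,-Dv)$ preserves the joint law. If $De_j=\pm e_{j'}$, then $\lambda_{j'}=-\lambda_j$, and the map turns the $j$th summand into
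\[
h_{j'}\sgn(\kappa(\lambda_j)h_{j'}-v_{j'})=-h_{j'}\sgn(\kappa(\lambda_{j'})h_{j'}+v_{j'}).
\]
So $S$ and $-S$ have the same law.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:disc}]
The covariance of $P_\lambda$ is a smooth function of $\theta=\delta\lambda$. As $\delta\to0$, both $\beta^*$ and $\beta^{LS}$ therefore tend to the OLS coefficient of the non-spatial model, which has the stated bias. Likewise $\alpha^*$ and $\alpha^{LS}$ tend to $\alpha$.

At $\theta=0$, \eqref{eq:spec} gives $\partial_\theta x=\zeta_0x$ and $\partial_\theta y=\rho_0y+\beta_2\zeta_0x$. OLS residuals are orthogonal to their regressors. Hence, at $\theta=0$ and the non-spatial OLS coefficients, $\partial_\theta s_x^2=2\zeta_0s_x^2$ and $\partial_\theta s_y^2=2\rho_0s_y^2$. As $m_1=0$, it follows that $I_x=2\delta\zeta_0m_2+o(\delta)$ and $I_y=2\delta\rho_0m_2+o(\delta)$.
\end{proof}

\subsection{Distribution theory}

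The rows are now Gaussian, so the vectors $(h_j,x_j,y_j)\sim P_{\lambda_j}$ are independent. Put
\begin{gather*}
u_j=x_j-h_j'\alpha_n^*,\qquad w_j=y_j-g_j'\beta_n^*,\qquad \hat v_j=x_j-\hat x_j,\\
\Delta_x=\sqrt n(\hat\alpha-\alpha_n^*),\qquad \Delta_y=\sqrt n(\hat\beta-\beta_n^*),\\
S_x=n^{-1/2}\sum_jh_j\sgn u_j,\qquad S_y=n^{-1/2}\sum_jg_j\sgn w_j .
\end{gather*}
The first-order conditions for $\alpha_n^*$ and $\beta_n^*$ say that $S_x$ and $S_y$ have mean zero. By Lyapunov's theorem they are jointly asymptotically normal, with $\var S_x\to B$.

Let $f_j$ be the density of $(h_j,u_j,w_j)$. These densities share a Gaussian envelope. Their average converges locally uniformly to $f$, the $\mu$-average of the densities of $(h,u,w)$ under $P_\lambda$. Put $M_j=1+|h_j|+|u_j|+|w_j|$ and
\[
\chi_j^u=\one\{|u_j|\le KM_j/\sqrt n\},\qquad \chi_j^w=\one\{|w_j|\le KM_j/\sqrt n\}.
\]
For fixed $K$ and $p$, integrating the envelope shows that $\E M_j^p\chi_j^u$ and $\E M_j^p\chi_j^w$ are $O(n^{-1/2})$, and that $\E M_j^p\chi_j^u\chi_j^w=O(n^{-1})$, uniformly in $j$. Therefore
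\begin{equation}\label{eq:small}
\sum_jM_j^p(\chi_j^u+\chi_j^w)=O_p(\sqrt n),\qquad\sum_jM_j^p\chi_j^u\chi_j^w=O_p(1).
\end{equation}
By monotonicity, \eqref{eq:small} also holds for random $K=O_p(1)$. Below, $K$ may increase from line to line, and $o_p$ and $O_p$ factors do not depend on $j$.

\begin{lem}\label{lem:exp}
If $\sqrt n\tau_x$ converges in probability to a finite constant, then $\Delta_x=A^{-1}S_x+o_p(1)$. Suppose further that $\sqrt n\tau_y\to_pc<\infty$ and that, for a constant $a$,
\begin{equation}\label{eq:vhat}
|\sqrt n\hat v_j-a\sgn u_j|\le o_p(1)+O_p(1)M_j\chi_j^u .
\end{equation}
Then $\Delta_y=A_y^{-1}S_y+b_0+o_p(1)$, for a constant positive definite matrix $A_y$ and a constant vector $b_0$.
\end{lem}

\begin{proof}
We prove the second statement. Let $\ell_\tau=L_\tau/\tau+\tau/2$, with $\ell_0(r)=|r|$, and define
\[
R(w,d,\tau)=\ell_\tau(w-d)-|w|+d\sgn w .
\]
This function is positively homogeneous of degree one and is 2-Lipschitz in each of $d$ and $\tau$. It is bounded by $2|d|+\tau$ and vanishes for $|w|>|d|+\tau$. Direct integration gives $\int R\,dw=d^2+\tau^2/3$.

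Fix $\Delta$, and let $\Delta_2$ be its last entry. At $b=\beta_n^*+\Delta/\sqrt n$, the Step 2 residual is $w_j-d_j$, where $d_j=g_j'\Delta/\sqrt n-\hat v_j(\beta_{2,n}^*+\Delta_2/\sqrt n)$. Up to terms free of $\Delta$, the criterion $\sum_j\ell_{\tau_y}(w_j-d_j)$ equals
\begin{equation}\label{eq:dec}
-\Delta'S_y+\Delta_2\,n^{-1/2}\sum_j\hat v_j\sgn w_j+\sum_jR(w_j,d_j,\tau_y).
\end{equation}
By \eqref{eq:vhat} and \eqref{eq:small}, the coefficient on $\Delta_2$ in the middle term is $an^{-1}\sum_j\sgn u_j\sgn w_j+o_p(1)$. This converges in probability to a constant.

Let $d_j^0=(g_j'\Delta-a\beta_2^*\sgn u_j)/\sqrt n$. Replacing $(d_j,\tau_y)$ by $(d_j^0,c/\sqrt n)$ changes the last sum in \eqref{eq:dec} by at most
\[
n^{-1/2}\sum_j\{o_p(1)+O_p(1)M_j\chi_j^u\}\chi_j^w=o_p(1).
\]
The new summands are independent, and their sum has variance $O(n^{-1/2})$. Substituting $t=\sqrt nw$ and using dominated convergence, its mean tends to
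\[
\iint\{(g'\Delta-a\beta_2^*\sgn u)^2+c^2/3\}f(h,u,0)\,dh\,du,\qquad g=(h_X',h'\alpha^*+u)' .
\]
This is a quadratic in $\Delta$ with positive definite Hessian $A_y=2\iint gg'f(h,u,0)\,dh\,du$. The claim follows from (C2).

For the first statement, repeat the argument with $(h,u)$ in place of $(g,w)$ and with no perturbation of the regressors. The only linear term is then $-\Delta'S_x$, and the Hessian is $A$.
\end{proof}

\begin{lem}\label{lem:win}
If $\sqrt n\tau_x\to_pc_x\in(0,\infty)$, then for every polynomial $F$,
\[
n^{-1/2}\sum_{j\in J_x}F(h_j,\sqrt nr_j)\to_p\int\!\!\int_{-c_x}^{c_x}F(h,t)\,dt\,f_x(h,0)\,dh .
\]
\end{lem}

\begin{proof}
For fixed $(\Delta,c)$, put $t_j=\sqrt nu_j-h_j'\Delta$ and $T_n(\Delta,c)=n^{-1/2}\sum_jF(h_j,t_j)\one\{|t_j|\le c\}$. The sum of interest is $T_n(\Delta_x,\sqrt n\tau_x)$. Changing variable from $u_j$ to $t_j$ shows that $\E T_n(\Delta,c)$ tends to the stated integral with $c$ in place of $c_x$, whatever $\Delta$ is. The variance is $O(n^{-1/2})$.

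If $(\Delta,c)$ moves by at most $\eta\le1$ within a compact set, the $j$th summand changes by at most
\[
C(1+|h_j|)^p\big[\eta\one\{|t_j|\le c\}+\one\{\,\big||t_j|-c\big|\le\eta(1+|h_j|)\}\big]
\]
for some $C$ and $p$. The sum of these bounds, divided by $\sqrt n$, has mean $O(\eta)$ and variance tending to zero. A finite cover now gives uniform convergence on compact sets. This suffices, since $\Delta_x=O_p(1)$ by Lemma \ref{lem:exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Lemmas \ref{lem:moran} and \ref{lem:exp} give the limit law of $\hat\alpha$. Lemma \ref{lem:win} with $F=1$ gives (a). With $F=hh'$, $F=ht$ and $F=t^2$, it gives
\begin{equation}\label{eq:three}
n^{-1/2}H_{J_x}'H_{J_x}\to_pc_xA,\qquad\sum_{J_x}h_jr_j\to_p0,\qquad\frac n{|J_x|}\sum_{J_x}r_j^2\to_p\frac{c_x^2}3 .
\end{equation}
Thus $\tilde\alpha-\hat\alpha=(H_{J_x}'H_{J_x})^{-1}\sum_{J_x}h_jr_j=o_p(n^{-1/2})$, which completes (b). The post-Lasso residual sum of squares is $\sum_{J_x}r_j^2-o_p(n^{-1/2})$, on $|J_x|-k-q$ degrees of freedom. Hence $n\tilde\sigma^2\to_pc_x^2/3$, and (c) follows.

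For (d), let $\phi_j=h_j\sgn u_j$. We have $\hat\phi_j/\tau_x=\phi_j$ unless $|u_j|\le\tau_x+|h_j||\Delta_x|/\sqrt n$. By \eqref{eq:small}, $n^{-1}\sum_j|\hat\phi_j/\tau_x-\phi_j|^2\to_p0$.

Next consider $(2n)^{-1}\sum_{j<n}(\phi_{j+1}-\phi_j)(\phi_{j+1}-\phi_j)'$. Its terms are 1-dependent with bounded second moments, so it differs from its mean by $o_p(1)$. The vector $\E\phi_j$ is a bounded Lipschitz function of $\lambda_j$, uniformly in $n$, and $\sum_{j<n}(\lambda_{j+1}-\lambda_j)\le2$. The mean is therefore $n^{-1}\sum_j\var\phi_j+O(n^{-1})$, which tends to $B$. As $n\tau_x^2\to_pc_x^2$, the middle factor of \eqref{eq:V} tends to $c_x^2B$. Combine this with \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pois}]
Let $(\bar c_x,\bar c_y)$ be the limit of $\sqrt n(\tau_x,\tau_y)$. It is $(c_x,c_y)$ if $\nu_n=\sqrt n$, and $(0,0)$ if $\nu_n=1/2$.

\emph{The fitted values.} We first check \eqref{eq:vhat}.
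\begin{itemize}
\item For the Lasso fit, $\hat v_j=[r_j]_{\tau_x}$. This equals $\tau_x\sgn u_j$ unless $\chi_j^u=1$, so \eqref{eq:vhat} holds with $a=\bar c_x$.
\item For the post-Lasso fit with $\nu_n=\sqrt n$, we have $\hat v_j=0$ outside $J_x$ and $\hat v_j=r_j-h_j'(\tilde\alpha-\hat\alpha)$ on $J_x$. Theorem \ref{th:clt}(b) gives \eqref{eq:vhat} with $a=0$.
\item For the post-Lasso fit with $\nu_n=1/2$, we have $\max_j|\hat v_j|\le\tau_x|J_x|^{1/2}$. This is $O_p(n^{-3/4})$ by Lemma \ref{lem:exp} and \eqref{eq:small}, so again $a=0$.
\end{itemize}
The expansion of $\Delta_y$ in Lemma \ref{lem:exp} therefore applies. In each case we also have
\begin{equation}\label{eq:onJ}
\sqrt n\hat v_j=\sqrt nr_j+o_p(1)(1+|h_j|),\qquad j\in J_x .
\end{equation}

\emph{The unselected rows.} Define $\Gamma$ by $\Gamma h=(h_X',h'\alpha^*)'$. Let $U_j=\sqrt nr_j$ and $V_j=\sqrt n(y_j-\hat g_j'\hat\beta)$. For $j\in J_x$ we have $g_j=\Gamma h_j+o_p(1)(1+|h_j|)$, so \eqref{eq:onJ} gives
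\begin{equation}\label{eq:shear}
\begin{aligned}
U_j&=\sqrt nu_j-h_j'\Delta_x,\\
V_j&=\sqrt nw_j-(\Gamma h_j)'\Delta_y+\beta_2^*U_j+o_p(1)(1+|h_j|).
\end{aligned}
\end{equation}
The set $J$ is defined by $|U_j|\le\sqrt n\tau_x$ and $|V_j|\le\sqrt n\tau_y$. Let
\[
\mathcal D_K=\{(h,s,t):\max(|s|,|t|)\le K(1+|h|)\}.
\]
Since $\Delta_x$ and $\Delta_y$ are tight, a large constant $K$ ensures, with probability as close to one as we wish, that $(h_j,\sqrt nu_j,\sqrt nw_j)\in\mathcal D_K$ for all $j\in J$.

\emph{The Poisson limit.} Let $\Pi_n$ be the process of all points $(h_j,\sqrt nu_j,\sqrt nw_j)$ that fall in $\mathcal D_K$. The points are independent, and each falls there with probability $O(n^{-1})$. The intensity $n^{-1}\sum_jf_j(h,s/\sqrt n,t/\sqrt n)$ converges in $L^1(\mathcal D_K)$ to $f(h,0,0)$. Thus $\Pi_n$ converges to a Poisson process $\Pi$ with this intensity, which has finite mass on $\mathcal D_K$.

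Now replace each row that falls in $\mathcal D_K$ by an independent draw from its law conditioned to fall outside. Given $\Pi_n$, the modified rows are independent with these conditional laws, so the modified array is independent of $\Pi_n$. The replacement changes $(S_x,S_y)$ by $O_p(n^{-1/2})$. By Lemma \ref{lem:exp}, $(\Delta_x,\Delta_y)$ and $\Pi_n$ therefore converge jointly, and their limits are independent.

For fixed $h$, $\Delta_x$ and $\Delta_y$, the limiting map $(s,t)\mapsto(U,V)$ in \eqref{eq:shear} is affine with unit Jacobian. It therefore preserves the intensity $f(h,0,0)\,dh\,ds\,dt$. Almost surely, no point of $\Pi$ is mapped to the boundary of the rectangle $[-\bar c_x,\bar c_x]\times[-\bar c_y,\bar c_y]$.

Apply the continuous mapping theorem and let $K\to\infty$. The points $(h_j,U_j,V_j)$, $j\in J$, converge jointly with $\Delta_y$ to a Poisson process with intensity $f(h,0,0)$, with $(U,V)$ restricted to that rectangle. Its total mass is
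\[
4\bar c_x\bar c_y\int f(h,0,0)\,dh=4\bar c_x\bar c_y\int\frac{d\mu}{2\pi\sqrt{\det C_\lambda}} .
\]
This proves (c) and the limit in (a). If $|J|\le k$, the matrix $G_J$ has fewer rows than columns, so the design is singular.

\emph{Step 3.} Let $P$ be the projection on the column space of $H_J$. We have $G_J=H_J\Gamma'+o_p(1)$, and hence $PG_J=H_J\Gamma'+o_p(1)$. Under the condition in (b), $\Gamma$ has full row rank. In the limit the rows of $H_J$ are independent with a density. So, given $|J|\ge k+1$, the limit of $H_J\Gamma'$ has full column rank almost surely.

By \eqref{eq:onJ}, $\sqrt n(y_j-g_j'\hat\beta)=V_j-\beta_2^*U_j+o_p(1)$ for $j\in J$. Therefore, on the event $|J|\ge k+1$,
\[
\sqrt n(\hat\beta_{2SL}-\beta_n^*)=\Delta_y+\Big(\sum_J\Gamma h_jh_j'\Gamma'\Big)^{-1}\sum_J\Gamma h_j(V_j-\beta_2^*U_j)+o_p(1).
\]
The right side converges in distribution, which proves (b).
\end{proof}

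\begin{proof}[Proof of Theorem \ref{th:pair}]
(a) Unpenalised eigenvectors delete their rows, which leaves $n'=2|\mathcal P|$ rows. The proof of Theorem \ref{th:clt} uses only three properties: the rows are independent with laws $P_{\lambda_j}$, the empirical distribution of their eigenvalues converges, and $\sqrt{n'}\tau_x$ has a positive finite limit. All three hold here.

The conclusion therefore holds with $\alpha$ replaced by the minimiser of the average of $s_x(\lambda_j,\cdot)$ over the paired rows. The function \eqref{eq:odd} is odd and Lipschitz, so by Assumption \ref{a3} the gradient of this average at $\alpha$ is $o(n^{-1/2})$. Its Hessian is uniformly positive definite near $\alpha$. The minimiser is thus $\alpha+o(n^{-1/2})$.

(b) The numerator and denominator of $\check\beta_2$ are quadratic in the regression coefficient that defines $\tilde z$. Hence $\check\beta_2=\Phi(\bar T)$, where $\Phi$ is a rational function and $\bar T$ averages, over $\mathcal P$, a vector of polynomials that are symmetric in the two rows of a pair.

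The pairs are independent, with bounded moments of every order. By Assumption \ref{a3}, the empirical law of $\{\lambda_j,\lambda_{j'}\}$ converges to that of $\{\lambda,-\lambda\}$ under $\mu_{\mathcal P}$. So $\E\bar T$ converges, and $\sqrt n(\bar T-\E\bar T)$ is asymptotically normal with mean zero.

Every $h_j$ has covariance $\Sigma$, so at $\E\bar T$ the regression coefficient takes its population value. As $z^\perp$ is uncorrelated with $h_X$ and $\varepsilon$, \eqref{eq:spec} gives $\E_\lambda[z^\perp y]=\beta_2\vartheta(\lambda)/(1-\rho(\lambda))$. Write $\rho_j=\rho(\lambda_j)$ and
\[
b_{jj'}=\frac{\beta_2\,\vartheta(\lambda_j)\vartheta(\lambda_{j'})}{(1-\rho_j)(1-\rho_{j'})}.
\]
The two rows in a pair are independent, so
\[
\Phi(\E\bar T)=\frac{2\beta_2\sum_{\mathcal P}b_{jj'}}{\sum_{\mathcal P}b_{jj'}(2-\rho_j-\rho_{j'})} .
\]
By hypothesis, the denominator divided by $|\mathcal P|$ has a non-zero limit. Since $\rho$ is odd, $\sum_{\mathcal P}|\rho_j+\rho_{j'}|=o(\sqrt n)$. Thus $\Phi(\E\bar T)=\beta_2+o(n^{-1/2})$, and $\Phi$ is smooth near the limit of $\E\bar T$. The delta method completes the proof.
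\end{proof}

\end{document}
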